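\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\sm}{\setminus}

\begin{document}

\title[CONVERSES OF THE DEFORMATION LEMMA]
{METRIC AND ALMOST METRIC CONVERSES\\ OF THE DEFORMATION LEMMA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $C^1$ function on a separable infinite dimensional Hilbert manifold satisfies the Palais--Smale condition for some complete Riemannian metric if and only if it does so near its critical set and can be deformed both downwards and upwards. Downward deformations alone correspond exactly to complete Finsler almost metrics. An application to fibrations is given, and Zhong's weighted condition is reduced to the ordinary one by a change of variables.
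\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be a connected, separable, metrizable smooth ($C^\infty$) manifold modelled on $H=\ell^2$; for instance, $M=H$. Fix a complete Riemannian metric $|\cdot|$ on it, with distance $d$. Given $f\in C^1(M)$, denote by $K$ its critical set and put $K_c=K\cap f^{-1}(c)$. The Palais--Smale condition (in short: PS) reads
\begin{itemize}
\item[(a01)] each sequence $(x_n)$ with $(f(x_n))$ bounded and $|df(x_n)|\to0$ has a convergent subsequence.
\end{itemize}
It depends on the metric. The next two conditions do not:
\begin{itemize}
\item[(a02)] $f$ is {\it locally PS}: the sets $K\cap f^{-1}([-n,n])$ are compact, and each critical point has a neighborhood in which every sequence with $|df(x_n)|\to0$ has a subsequence converging in $M$;
\item[(a03)] $f$ has the {\it deformation property}: for each $c\in\R$ and each open $N\supseteq K_c$ there exist $\eps>0$, an open $N'\supseteq K_c$ and a continuous map
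$$\eta:(\{|f-c|\le\eps\}\sm N)\times[0,1]\to M\sm N'$$
such that $\eta(x,0)=x$, $f(\eta(x,\cdot))$ is nonincreasing and $f(\eta(x,1))\le c-\eps$.
\end{itemize}
The second half of (a02) is automatic when $f$ is $C^2$ with Fredholm Hessians at its critical points, or when $M=H$ and $\nabla f$ is a compact perturbation of the identity. The following deformation lemma goes back to the 1963 paper of Palais \cite{palais}; see also Willem \cite[Ch 2]{willem}.

\begin{theorem}\label{t1}
If (a01) holds, then $f$ is locally PS, and both $f$ and $-f$ have the deformation property.
\end{theorem}

Minimax theory uses (a01) mainly through this conclusion; see Corvellec \cite{corv97} for an axiomatic treatment. Many weaker hypotheses have therefore been designed to yield deformations. In 1978, Cerami \cite{cerami} replaced $|df(x)|$ in (a01), for $M=H$, by $(1+|x|)|df(x)|$. In 1997, Zhong \cite{zhong} extended Ekeland's variational principle by means of a weight $b$ with
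\begin{itemize}
\item[(a04)] $b:[0,\infty)\to(0,\infty)$ is continuous and nonincreasing, and $B(\infty)=\infty$, where $B(t)=\int_0^tb$.
\end{itemize}
This led him to the condition
\begin{itemize}
\item[(a05)] each sequence $(x_n)$ in $H$ with $(f(x_n))$ bounded and $|df(x_n)|/b(|x_n|)\to0$ has a convergent subsequence.
\end{itemize}
Some later devices are of a different kind. For example, the deformations in the 2019 paper of Hirata and Tanaka \cite{ht} are not generated by a differential equation on the underlying space.

Weights can be absorbed into the metric. This was shown for deformation theorems in 1999 by Corvellec \cite{corv99}. For Zhong's principle, it was carried out in 2010 by Turinici \cite{tur10} in the setting of {\it almost metrics}, that is, metrics without the symmetry axiom. He also conjectured that the almost metric version of Ekeland's principle follows from the symmetric one. As an implication between two general statements this is true, since both amount to the Principle of Dependent Choices; see Brunner \cite{brunner} and Turinici \cite{tur13}. For an individual function, however, two questions remain. Is every condition which yields deformations just PS in another metric? And does the loss of symmetry give anything new?

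We answer both questions, in the class of locally PS functions. The conclusion of Theorem \ref{t1} holds {\it if and only if} $f$ satisfies PS for some complete Riemannian metric on $M$ (Theorem \ref{t3}). The same conclusion without the part about $-f$ holds {\it if and only if} $f$ satisfies PS for some complete Finsler almost metric (Theorem \ref{t2}), and this class is strictly larger. These results are proved in Section 4. They rest on a passage from vector fields to metrics (Section 2) and on a stability theorem for level sets (Section 3). In Section 5 we deduce that a function without critical points which is a Serre fibration is a trivial bundle; there we also see that Theorem \ref{t3} is false in finite dimensions. Finally, Section 6 shows that under (a05) one may keep the Hilbert norm and change the variables instead.

\section{Almost metric structures}

{\bf (A)} A {\it Finsler structure} on $M$ is a continuous map $F:TM\to[0,\infty)$ such that
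\begin{itemize}
\item[(b01)] $F$ is sublinear on each tangent space, and near each point of $M$ one has $C^{-1}|v|\le F(v)\le C|v|$ for some $C$.
\end{itemize}
The infimum $d_F(x,y)$ of the $F$-lengths of piecewise $C^1$ curves from $x$ to $y$ is an almost metric inducing the topology of $M$. As in \cite{tur10}, a sequence is {\it Cauchy} if $\sup_{q\ge p}d_F(x_p,x_q)\to0$ as $p\to\infty$. We call $F$ {\it complete} if all such sequences converge. By joining the terms of a suitable subsequence, this is seen to be equivalent to
\begin{itemize}
\item[(b02)] each piecewise $C^1$ curve $[0,\infty)\to M$ of finite $F$-length has a limit.
\end{itemize}
We call $F$ {\it symmetric} if $F(-v)=F(v)$. It is a {\it Randers} structure if it is the sum of a Riemannian norm and a $1$-form of norm less than one; equivalently, its unit balls are translated ellipsoids with $0$ in their interior. The slope of $f$ is
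$$|df|_F(x)=\sup\{-df(x)v;\ F(v)\le1\},$$
and {\it PS for $F$} means (a01) with this slope.

The usual proof of Theorem \ref{t1} gives the following.

\begin{proposition}\label{p1}
If $f$ satisfies PS for a complete Finsler structure $F$, then (a02) and (a03) hold. If $F$ is also symmetric, then (a03) holds for $-f$ too.
\end{proposition}

\begin{proof}
Condition (a02) is clear from (b01). Given $c$ and $N$, put $\rho=d(\cdot,K_c)$, with $\rho=\infty$ if $K_c=\emptyset$. By compactness there are $r,C>0$ such that $\{\rho\le3r\}\subseteq N$ and $|v|\le CF(v)$ over this set. By PS, there are $\eps_0,\delta>0$ with $|df|_F\ge2\delta$ on $A=\{|f-c|\le\eps_0,\ \rho\ge r\}$. A partition of unity gives a smooth field $Y$ with $F(Y)\le1$ and $Yf\le0$ on $M$, and $Yf\le-\delta$ on $A$. Its flow $\vphi_t$ exists for all $t\ge0$, by (b02).

Take $0<\eps\le\eps_0$ with $2C\eps/\delta<r$, and put $\eta(x,t)=\vphi_{2\eps t/\delta}(x)$. A path starting in $\{|f-c|\le\eps\}\sm N$ cannot enter $N'=\{\rho<2r\}$. So it stays in $A$ as long as $f\ge c-\eps$, and (a03) follows. For symmetric $F$, the slopes of $f$ and $-f$ coincide.
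\end{proof}

{\bf (B)} Put $U=M\sm K$. A vector field is {\it forward complete} if its orbits exist for all positive times. A field $Y$ on $U$ is {\it forward complete modulo $K$} if
\begin{itemize}
\item[(b03)] each maximal orbit $(t_-,t_+)\to U$ with $t_+<\infty$ has a cluster point in $K$ as $t\to t_+$.
\end{itemize}
It is {\it complete modulo $K$} if this holds for both $Y$ and $-Y$. The next result builds a metric from such a field. For related finite dimensional facts, see Gliklikh \cite{glik} and del Hoyo \cite{hoyo}. The translation of unit balls is Zermelo's navigation construction \cite{brs}.

\begin{proposition}\label{p2}
Assume (a02). Let $Y$ be the image of a smooth field on $U$ under a $C^1$ diffeomorphism $\theta$ of $U$. Suppose that $Yf=-1$ on $U$, and that $|Y|\le2/|df|$ near $K$.

{\bf i)} If $Y$ is forward complete modulo $K$, then $f$ satisfies PS for a complete smooth Randers structure.

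{\bf ii)} If $Y$ is complete modulo $K$, then $f$ satisfies PS for a complete smooth Riemannian metric.
\end{proposition}

\begin{proof}
Cover each compact set $K\cap f^{-1}([n,n+1])$ by finitely many open balls centered in it. Take these balls $B_i$, of radii at most $1$, so small that on the tripled ball $3B_i$ we have $|df|\le1$, the bound on $|Y|$, and the sequential property in (a02). A set on which $f$ is bounded meets only finitely many $3B_i$. Put $N_k=\bigcup_ikB_i$ for $k=1,2$.

Choose $\alpha:U\to[0,1]$, with $\alpha\circ\theta$ smooth, equal to $0$ near $K$ and to $1$ off $N_1$. Extend $Z=\alpha Y$ by zero over $K$. This continuous field has a $C^1$ local flow $\vphi_t$. It is forward complete: an orbit with $t_+<\infty$ would reparametrize an orbit of $Y$ with $t_+<\infty$ which stays away from $K$, against (b03). In case ii), $Z$ is complete. By (a02), $|df|$ is bounded away from zero on $3B_i\cap\{\alpha>0\}$; so $Z$ is bounded on each $3B_i$.

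Take a continuous $w\ge\max(1,|df|)$ with $w=1$ on $N_1$ and
\begin{equation}\label{201}
w(x)\ge\|D\vphi_t(x)\|,\qquad x\notin N_2,
\end{equation}
for all $t\in[0,1]$ in case i), and all $t\in[-1,1]$ in case ii). The ellipsoids
$$\mathcal E_x=\{sZ(x)+u;\ s\in\R,\ u\in T_xM,\ s^2+w(x)^2|u|^2\le1\}$$
are the unit balls of a continuous Riemannian metric, with dual form $\xi(Z)^2+w^{-2}|\xi|^2$. The vector $Z=sZ+(1-s)Z$ is interior to $\mathcal E_x$, as one sees by taking $s<1$ close to $1$. Let $F$ have unit balls $Z(x)+\mathcal E_x$ in case i), and $\mathcal E_x$ in case ii).

Off $N_1$ we have $|df|_F\ge-Zf=1$. On $N_1$ we have $|df|_F\ge|df|$, since $w=1$ and $Zf\le0$. Hence (a02) gives PS for $F$.

To check (b02), let $\gamma$ have finite $F$-length. Write $\gamma'=sZ+u$, where $s,u$ are piecewise continuous and
$$|s|\le2F(\gamma'),\qquad w|u|\le F(\gamma'),\qquad s\ge0\ \text{ in case i)}.$$
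(Use the representation of least norm in the definition of $\mathcal E_x$.) Then $|(f\circ\gamma)'|\le3F(\gamma')$, so $f$ is bounded along $\gamma$.

Suppose that $\gamma$ meets $N_2$ at arbitrarily late times. Then it does so in a single ball $2B_i$. Over $3B_i$ we have $|\gamma'|\le CF(\gamma')$ for some $C$. So $\gamma$ eventually stays in $3B_i$, has finite $d$-length, and converges.

Otherwise, put $T(t)=\int_t^\infty s$ and $z(t)=\vphi_{T(t)}(\gamma(t))$. Then
$$z'=-sZ(z)+D\vphi_T(sZ+u)=D\vphi_T\,u.$$
By (\ref{201}), $|z'|\le F(\gamma')$ for large $t$, so $z$ converges. Since $T(t)\to0$, the curve $\gamma(t)=\vphi_{-T(t)}(z(t))$ converges too.

Finally, approximate the Riemannian metric and the translation field by smooth ones, so closely that $F$ changes by a factor between $1/2$ and $2$. This affects neither PS nor completeness.
\end{proof}

\section{Tame functions}

{\bf (A)} Let $S$ and $D$ be the unit sphere and the closed unit ball of $H$. Let $(e_i)$ be the standard basis, $P_n:H\to\R^n$ the projection on the first $n$ coordinates, and $D^n=P_n(D)=P_n(S)$. We use three classical facts, in which all diffeomorphisms are smooth.
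\begin{itemize}
\item[(c01)] Each separable infinite dimensional Hilbert manifold is diffeomorphic to an open subset of $H$, and to $H$ itself if it is weakly contractible (Eells and Elworthy \cite{ee}, with Burghelea and Kuiper \cite{bk}).
\item[(c02)] $S$ is diffeomorphic to $H$, and some diffeomorphism $H\to H\sm\{0\}$ is the identity off $D$ (Bessaga \cite{bessaga}, West \cite{west}).
\item[(c03)] The orthogonal group of $H$ is connected in norm (Kuiper \cite{kuiper}).
\end{itemize}
From now on we regard $M$ as an open subset of $S$; on $TM$, the symbol $|\cdot|$ still denotes the complete metric fixed above.

Two routine remarks will be used repeatedly. First, a smallness requirement which can be met locally by positive constants can be met globally by a positive smooth function. Second, inside a tubular neighborhood of a closed submanifold, a closed tube of sufficiently small variable radius is closed in the ambient manifold. Indeed, it suffices to place it in a closed neighborhood contained in the given one.

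A function on an open subset of $S$ is {\it tame} if it is locally a smooth function of finitely many coordinates. Extra real variables are allowed. A continuous map into $S$ or $\R^k$ is tame if its coordinates are. A vector field is tame if it is locally a finite combination, with tame coefficients, of the fields $E_i(x)=e_i-x_ix$. Note that the $E_i(x)$ span a dense subspace of $T_xS$. A related class of functions is used by Azagra and Cepedello Boiso \cite{ac}.

\begin{lemma}\label{le1}
The following hold on open subsets of $S$.

{\bf i)} The sets $S\cap P_n^{-1}(O)$, with $O$ open in $D^n$, form a base. Each open cover admits a countable, locally finite, tame partition of unity.

{\bf ii)} Tameness is preserved by composition, by differentiation along tame fields, and by solving a regular implicit equation for a real unknown. The flow of a tame field is tame.

{\bf iii)} If $g,\nu$ are tame and $g$ is a submersion, then almost every number is a regular value of $\nu$ on a given level $\{g=c\}$.
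\end{lemma}

\begin{proof}
i) The caps $\{\langle x,a\rangle>t\}$, with $a\in S$ finitely supported, form a base. So there are tame $h_1,h_2,\dots$ with values in $[0,1]$, each supported in a member of the cover, such that the interiors of the sets $\{h_i=1\}$ still cover. Take $h_i\prod_{j<i}(1-h_j)$.

ii) Only the last claim needs comment. Locally, $P_nX(x)$ is a smooth function of $P_nx$ for all large $n$. So, for short times, $P_n\vphi_t(x)$ solves a differential equation in $\R^n$. Now compose along a compact piece of orbit.

iii) Work in one of countably many basic sets on which $g,\nu$ depend only on $P_nx$. An orthogonal map fixing $e_1,\dots,e_n$ preserves $g,\nu$, and one such map carries a given point into $S\cap\R^{n+1}$. The gradients of $g,\nu$ are tangent to this finite dimensional sphere. So Sard's theorem, applied there, gives the claim.
\end{proof}

{\bf (B)} Away from its critical set, $f$ can be made tame.

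\begin{proposition}\label{p3}
There are a homeomorphism $\theta$ of $M$, fixing $K$ pointwise and restricting to a $C^1$ diffeomorphism of $U$, and a tame field $X$ on $U$, such that $g=f\circ\theta$ is tame on $U$ and
\begin{equation}\label{301}
Xg=-1,\qquad |X|\le4/|df|,\qquad |\theta_*X|\le2/|df|.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{le1}, there is a tame field $X_0$ on $U$ with $|X_0|\le1$ and $X_0f\le-|df|/2$. Let $\vphi_t$ be its flow. We claim that, for each continuous $\omega>0$, some tame $g$ on $U$ satisfies
\begin{equation}\label{302}
|g-f|+|X_0g-X_0f|<\omega.
\end{equation}
Through each point take a small transversal $\Delta$, contained in a level of a coordinate function, and $T>0$ such that $(y,t)\mapsto\vphi_t(y)$ is a chart on $\Delta\times(-2T,2T)$. Its inverse is tame. Let $(\psi_i)_{i\ge1}$ be a tame partition of unity subordinate to the boxes $\{|t|<T\}$.

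In the $i$-th box, $y\mapsto f(\vphi_\cdot(y))$ is a continuous map from $\Delta$ into $C^1[-T,T]$. It can be approximated, within any positive continuous function of $y$, by $\sum_k\mu_k(y)p_k$, where $(\mu_k)$ is a tame partition of unity and the $p_k$ are polynomials. We thus get a tame $g_i$ on the box with
$$|g_i-f|+|X_0(g_i-f)|<2^{-i}\omega/(1+|X_0\psi_i|).$$
Then $g=\sum\psi_ig_i$ satisfies (\ref{302}).

Fix an auxiliary complete Riemannian metric on $U$. Take $\omega\le|df|/4$ so small that the orbit of each $x$ reaches the level $f=g(x)$, at a point $\theta(x)=\vphi_{\tau(x)}(x)$, along an arc of auxiliary length at most $1$ and of $d$-length at most $d(x,K)/2$. The function $\tau$ is $C^1$, and
$$D\theta\,v=D\vphi_\tau\big(v+d\tau(v)X_0\big),\qquad 1+X_0\tau=\frac{X_0g}{(X_0f)\circ\theta}>0.$$
So $\theta$ is a local diffeomorphism, mapping each orbit into itself in a strictly increasing way. Every orbit has infinite auxiliary length in both directions, because $X_0$ has no zeros. Hence $\theta$ maps each orbit onto itself, and is a diffeomorphism of $U$.

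The bound on the $d$-length shows that $\theta$ and $\theta^{-1}$ extend continuously by the identity on $K$. Put $X=X_0/|X_0g|$. Then $\theta_*X=X_0/|X_0f|$, and (\ref{301}) follows.
\end{proof}

{\bf (C)} We now show that an open set absorbs a factor $H$, without changing a given tame map. The exchange of coordinates at a variable depth is modelled on the topological arguments of Wong \cite{wong} and of Anderson and Schori \cite{as}.

\begin{proposition}\label{p4}
Let $E\subseteq S$ be open, and let $p:E\to\R^k$ satisfy
\begin{itemize}
\item[(c04)] near each point, $p$ is a smooth function of some tame submersion into a Euclidean space.
\end{itemize}
Then there is a smooth diffeomorphism $\Theta:E\times H\to E$ with $p(\Theta(x,z))=p(x)$.
\end{proposition}

\begin{proof}
{\it I) Extension to the ball.} Let $O_n$ be the union of all open $O\subseteq D^n$ such that $S\cap P_n^{-1}(O)$ lies in $E$ and $p$ is a smooth function of $P_nx$ on it. Then $(O_n\times\R)\cap D^{n+1}\subseteq O_{n+1}$. The set
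$$\hat E=\{x\in D;\ P_nx\in O_n\text{ for some }n\}$$
is open in $D$, and $\hat E\cap S=E$ by Lemma \ref{le1}. Any finitely many coordinates of a point of $D$ are those of a point of $S$. So the local formulas for $p$ are compatible on $\hat E$, and define a smooth extension $\hat p$.

Choose inductively smooth $a_n:D^n\to[0,1]$, with compact support in $O_n$, so that, for $x\in D$,
$$a_n(P_nx)>0\ \Longrightarrow\ a_{n+1}(P_{n+1}x)=1.$$
Require also that $a_n(P_nx)=1$ whenever, for some $j\le n$, the point $P_jx$ lies in the $n$-th member of a fixed compact exhaustion of $O_j$. Then
$$\tau(x)=1+\sum_{n\ge1}\big(1-a_n(P_nx)\big)$$
is a locally finite sum on $\hat E$. Let $n$ be the first index with $a_n(P_nx)>0$. Then $n\le\tau(x)<n+1$, and
\begin{equation}\label{303}
x'\in D,\ P_nx'=P_nx\ \Longrightarrow\ x'\in\hat E,\ \tau(x')=\tau(x),\ \hat p(x')=\hat p(x).
\end{equation}

{\it II) Exchange of coordinates.} By (c03), there is a norm-smooth path $(W_s)_{s\ge1}$ of surjective linear isometries $H\to H\oplus H$ with $W_se_i=(e_i,0)$ for $i\le s$. (Choose the $W_n$ first, and join consecutive ones by paths which are stationary near their ends.) Put
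$$V=\{(x,y)\in H\oplus H;\ |x|^2+|y|^2=1,\ x\in\hat E\},\qquad \hat p(x,y)=\hat p(x).$$
By (\ref{303}), the map $x\mapsto W_{\tau(x)}x$ is a diffeomorphism from $E$ onto $V$, with inverse $(x,y)\mapsto W_{\tau(x)}^{-1}(x,y)$. It carries $p$ to $\hat p$.

{\it III) Deletion of $V_0=E\times\{0\}$.} Consider $\hat p(\sqrt{1-r}\,x)$ for $(x,r)\in E\times[0,1)$ near $r=0$. By (c04), it is locally a smooth function of a map which is a submersion in $x$. So it is locally annihilated by a smooth field $\partial_r+\zeta$, with $\zeta$ tangent to $E$. Patch these fields by a partition of unity, and integrate from $r=0$. We get a collar $(x,r)\mapsto(h(x,r),r)$ with $h(x,0)=x$ and $\hat p(\sqrt{1-r}\,h(x,r))=p(x)$. Hence
$$T(x,y)=\big(\sqrt{1-|y|^2}\ h(x,|y|^2),\ y\big)$$
is a tubular neighborhood of $V_0$ in $V$, with $\hat p(T(x,y))=p(x)$.

Take a smooth $\delta>0$ such that the tube $T\{|y|\le\delta(x)\}$ is defined and closed in $V$. Apply the deleting map of (c02) to the variable $y/\delta(x)$, and extend by the identity. This gives a diffeomorphism $V\to V\sm V_0$ which preserves $\hat p$.

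{\it IV) Conclusion.} The map $(x,y)\mapsto(x,y/|y|)$ identifies $V\sm V_0$ with $(\hat E\sm S)\times S$. Thus $E$ is diffeomorphic to $(\hat E\sm S)\times S$, in such a way that $p$ depends on the first factor only. It remains to note that $S\times H$ is diffeomorphic to $S$, by (c02).
\end{proof}

\section{Converse deformation statements}

{\bf (A)} The paths of a continuous deformation may cross and merge, so they need not be the orbits of any field. We separate them by an extra variable which records the starting point. A second extra variable serves as a clock.

Let $E\subseteq H$ be open. Let $G$ be a smooth function and $X$ a smooth field on $E$, with $XG=-1$. Suppose that
\begin{itemize}
\item[(d01)] $\chi:E\to[0,1]$ is smooth, $X\chi=0$, and $X$ is complete on $\{\chi>0\}$;
\item[(d02)] $C\subseteq\{\chi=1\}$ is closed in $E$ and $X$-invariant, and $O\subseteq E$ is an open set containing the closure $A$ of $\{\chi<1\}$ in $E$;
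\item[(d03)] there is a continuous $\eta:O\times[0,1]\to E\sm C$ such that $\eta(x,0)=x$, $G(\eta(x,\cdot))$ is nonincreasing and $G(\eta(x,1))<G(x)-1$.
\end{itemize}
We lift $G$ and $X$ to products with $E$ in the obvious way.

\begin{proposition}\label{p5}
Under these conditions there is a smooth, forward complete field $Y$ on $E\times H\times\R$ with $YG=-1$. Over $C$, its $E$-component is $X$ and its orbits are complete. If (d03) holds for $-G$ too, then $Y$ may be taken complete.
\end{proposition}

\begin{proof}
{\it I) Smoothing.} Extend the paths $\eta(x,\cdot)$ by constants to $J=[-1,2]$. Let $\pi(u,l)$ be the point of level $G=l$ on the $X$-orbit of $u$; this is a smooth map on an open set. Take a smooth partition of unity $(\psi_i)$ on $O$, and points $x_i$ with $\psi_i(x_i)>0$. Approximate $\eta(x_i,\cdot)$ uniformly on $J$ by a smooth path $\gamma_i$, and $G(\eta(x_i,\cdot))$ by a smooth function $l_i$ with $l_i'<0$. Put
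$$h(x,t)=\pi\Big(x+\sum_i\psi_i(x)[\gamma_i(t)-\gamma_i(0)],\ \ G(x)+\sum_i\psi_i(x)[l_i(t)-l_i(0)]\Big).$$
Since $J$ is compact, the two arguments can be brought within any positive continuous function of $x$ of $\eta(x,t)$ and $G(\eta(x,t))$. So we may assume that $h:O\times J\to E\sm C$ is well defined and smooth, with
$$h(x,0)=x,\qquad\partial_t(G\circ h)<0,\qquad G(h(x,1))<G(x)-1.$$

{\it II) A flow box.} Take a diffeomorphism $j:H\times\R\to S$, and a smooth $m$ on $O$ with $m(x)\ge1/\operatorname{dist}(x,H\sm O)$. The map
$$\Lambda(x,v,n,t)=\big(h(x,t)+v,\ e^t\,j(x,m(x)+n)\big)$$
is a diffeomorphism from $O\times H\times\R\times(-1,2)$ onto an open subset of $H\times H$: the second component determines $t,x,n$, and then the first determines $v$.

Choose a smooth $\delta>0$ on $O$ such that $h+v\in E\sm C$ and $dG(h+v)\partial_th<0$ whenever $|v|\le\delta(x)$, $t\in J$. Let
$$Q=\{|v|\le\delta(x),\ |n|\le1,\ -1/2\le t\le3/2\}.$$
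The set $\Lambda(Q)$ lies in $(E\sm C)\times\{|z|<5\}$. It is closed in $H\times H$, because along a convergent sequence $m(x)$ stays bounded, so the limit of the points $x$ belongs to $O$.

Take a smooth $\beta\ge0$, supported in $Q$ and equal to $1$ where $v=0$, $n=0$, $0\le t\le1$. The field $Z=\Lambda_*(\beta\partial_t)$, extended by zero, is smooth and complete on $E\times H$. It vanishes over $C$, and $ZG\le0$.

For $x\in O$, the time-one map of $Z$ sends $(x,j(x,m(x)))$ to a point over $h(x,1)$. Take a smooth $\sigma:E\to D$ equal to $j(x,m(x))$ on $A$. By continuity, there is a smooth $k:E\to(0,1/2]$ such that this time-one map lowers $G$ by more than $1$ at all points
\begin{equation}\label{401}
(x,\ \sigma(x)+k(x)z),\qquad x\in A,\ |z|\le5.
\end{equation}

{\it III) The clock.} Consider three successive isotopies of $E\times H$, each with parameter $t\in[0,1]$:
\begin{itemize}
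\item[(1)] the flow of $\chi X$;
\item[(2)] the maps $(x,z)\mapsto\big(x,\ t\sigma(x)+(1-t+tk(x))z\big)$;
\item[(3)] the flow of $Z$.
\end{itemize}
Reparametrize them to be stationary near their ends, and repeat this cycle periodically for $s\ge0$. Let $V_s$ be the generating field; then $V_sG\le0$.

One cycle replaces $|z|$ by at most $\max(5,1+|z|/2)$. So, on each trajectory, all late cycles start with $|z|\le5$. Each such cycle lowers $G$ by at least $1$. Indeed, if $\chi(x)=1$, then move (1) does so. If $\chi(x)<1$, then the point is still over $A$ after (1), has the form (\ref{401}) after (2), and is lowered by (3). Thus $G\to-\infty$ as $s\to\infty$, on every trajectory.

For $s\le0$, define $V_s$ by repeating move (1) only. If (d03) holds for $-G$ too, put instead $V_s=-V'_{-s}$, where $V'$ is built in the same way from $(-G,-X)$. In that case $G\to+\infty$ as $s\to-\infty$, on every trajectory. In both cases, $Y_0=\partial_s+V_s$ is a complete smooth field on $E\times H\times\R$ with $Y_0G\le0$.

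{\it IV) Strict descent.} The flow of $Y_0$ from $s=0$ gives global coordinates $(\zeta,s)$, with $\zeta\in E\times H$, in which $Y_0=\partial_s$. In them, $G(\zeta,s)$ is nonincreasing in $s$, and $X$ becomes a field $X_s(\zeta)$ tangent to $E\times H$. Take a smooth $\kappa>0$ such that $\kappa X_s$ has length at most $e^{-|s|}$ in some complete Riemannian metric on $E\times H$.

The field $Y_1=Y_0+\kappa X$ is complete, and $Y_1G<0$. Along each of its orbits, $\zeta(s)$ has a limit $\zeta_\infty$ as $s\to\infty$. For every $s_0$,
$$\limsup_{s\to\infty}G(\zeta(s),s)\le\lim_{s\to\infty}G(\zeta(s),s_0)=G(\zeta_\infty,s_0).$$
Letting $s_0\to\infty$, we see that $G\to-\infty$ along the orbit. In the two-sided case, the same argument gives $G\to+\infty$ as $s\to-\infty$.

Over $C$, the $E$-component of $Y_1$ is a positive multiple of $X$. An orbit starting there stays there, by (d02), and the moves (1) force $G$ to take all real values on it. Hence $Y=Y_1/|Y_1G|$ has all the stated properties.
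\end{proof}

{\bf (B)} For the next two propositions, assume (a02) and (a03), and take $\theta,g,X$ from Proposition \ref{p3}. Since $\theta$ is a homeomorphism fixing $K$, condition (a03) holds for $g$, with the same sets $K_c$. By the {\it two-sided case} we mean that (a03) holds for $-f$ as well.

\begin{proposition}\label{p6}
For each $c\in\R$ there are a set $\Sigma=\{|g-c|<\eps\}$, with $\eps>0$, and a smooth field $Y$ on $\Sigma\sm K$ such that

{\bf i)} $Yg=-1$, and $Y=X$ near $K\cap\Sigma$;

{\bf ii)} each maximal forward orbit either has a cluster point in $K$ or satisfies $g\to c-\eps$.

\noindent
In the two-sided case, one may also require ii) for backward orbits, with $c+\eps$.
\end{proposition}

\begin{proof}
Suppose first that $K_c\ne\emptyset$, and put $\rho=d(\cdot,K_c)$. In the two-sided case, all choices below are made for $g$ and $-g$ together.

{\it I) Constants.} Take $R>0$ such that the sequential property in (a02) holds on $\{\rho\le5R\}$. Apply (a03) to $g$, with $N=\{\rho<R\}$. We get a deformation $\eta$ with values in $\{\rho>4r\}$, for some $0<r<R/5$.

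By (a02), for small $\eps$ the set $\Sigma\cap\{\rho\ge r/2\}$ contains no critical point, and $|df|$ is bounded away from zero on $\Sigma\cap\{r/2\le\rho\le5R\}$. So $X$ is bounded on the latter set, by (\ref{301}). Decreasing $\eps$, we may assume that it is smaller than the number given by (a03), and that
\begin{itemize}
\item[(d04)] the $X$-orbit of each point of $\Sigma\cap\{r\le\rho\le4R\}$ runs through all levels of $\Sigma$, along an arc of length less than $r/2$.
\end{itemize}

{\it II) Two invariant functions.} Put $\Gamma=\{g=c\}\sm K$. Take a tame $\nu$ on $M$, equal to $0$ for $\rho\le2r$ and to $1$ for $\rho\ge3r$. By Lemma \ref{le1}, $\nu|_\Gamma$ has a regular value $a\in(0,1)$. Near $\Delta=\Gamma\cap\{\nu=a\}$ there is a tame field $\xi$ with $\xi g=0$ and $\xi\nu=1$. Its flow gives tame coordinates $(y,s)$ on a neighborhood of $\Delta$ in $\Gamma$, with $y\in\Delta$ and $s=\nu-a$.

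Choose a tame $\delta>0$ so that the collar $\{|s|\le2\delta(y)\}$ is defined, closed in $\Gamma$, and contained in $\{2r<\rho<3r\}$. On it, $\mu=s/\delta(y)$ is a tame submersion. On this collar let $\lambda$ be a smooth nondecreasing function of $\mu$, equal to $0$ for $\mu\le-1$ and to $2$ for $\mu\ge1$. On the rest of $\Gamma$, put $\lambda=0$ where $\nu<a$ and $\lambda=2$ where $\nu>a$. Take also a smooth $\chi:\Gamma\to[0,1]$, equal to $1$ for $\rho\le2R$ and to $0$ for $\rho\ge3R$.

Extend $\lambda$ and $\chi$ to $\Sigma\cap\{r<\rho<4R\}$ by following the orbits of $X$ to $\Gamma$, and then by constants to the rest of $\Sigma\sm K$. By (d04), the extensions are smooth and $X$-invariant, with
$$\begin{array}{ll}
\lambda=0\ \text{ for }\rho<3r/2,&\qquad\lambda=2\ \text{ for }\rho>7r/2,\\[2pt]
\chi=1\ \text{ for }\rho<3R/2,&\qquad\chi=0\ \text{ for }\rho>7R/2.
\end{array}$$
The map $p=(g,\lambda)$ satisfies (c04): locally, it is a smooth function either of $g$ or of $(g,\mu)$, with $\mu$ extended along the orbits.

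{\it III) The exterior.} Put
$$E=\{\lambda>0\},\qquad C=\{0<\lambda\le1\},\qquad O=\Sigma\cap\{\rho>R\}.$$
Let $G=\tan(\pi(g-c)/(2\eps))$, and let $X'$ be the multiple of $X$ with $X'G=-1$. By (c02), we may view $E$ as an open subset of $H$. Conditions (d01) and (d02) hold for $X'$, by (d04).

For $x\in O$, the path $\eta(x,\cdot)$ stays in $\{\lambda=2\}$ until it leaves $\Sigma$ through the level $c-\eps$. The times $t$ with $\eta(x,t)\in\Sigma$ and $G(\eta(x,t))<G(x)-1$ form a nonempty interval, and each of them remains admissible for nearby $x$. A partition of unity gives a continuous choice $t(x)$. Then $\eta(x,t\,t(x))$ satisfies (d03).

Apply Proposition \ref{p5}, and carry its field to $E$ by Proposition \ref{p4}, using $H\times\R\cong H$. Since $g$ and $\lambda$ are preserved, we get a smooth field $Y'$ on $E$ with $Y'G=-1$. It is forward complete, and complete in the two-sided case. On $C$ we have $Y'\lambda=0$, and its orbits there are complete.

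{\it IV) Interpolation.} On $C_0=\{0<\lambda<1\}$, the flows $\vphi_t$ of $X'$ and $\psi_t$ of $Y'$ are complete, preserve $\lambda$, and lower $G$ by $t$. Let $\alpha$ be a smooth function of $\lambda$, equal to $0$ for $\lambda\le1/3$ and to $1$ for $\lambda\ge2/3$. The map
$$(y,t)\mapsto\vphi_{(1-\alpha(y))t}\big(\psi_{\alpha(y)t}(y)\big)$$
is a diffeomorphism from $(\Gamma\cap C_0)\times\R$ onto $C_0$. Indeed, the image point $x$ determines $t=-G(x)$ and $\alpha(y)=\alpha(x)$, and hence $y$.

The image of $\partial_t$ is a complete field on $C_0$, equal to $X'$ for $\lambda<1/3$ and to $Y'$ for $\lambda>2/3$. Extend it by $X'$ on $\{\lambda=0\}$ and by $Y'$ on $\{\lambda\ge1\}$. Rescale it to a field $Y$ with $Yg=-1$. Then i) holds, and so does ii) for the orbits in $E$.

The remaining orbits are orbits of $X$ inside $\{\rho\le7r/2\}$. Suppose that $g$ has a limit greater than $c-\eps$ along one of them. If $|df|$ stayed bounded away from zero, then by (\ref{301}) the orbit would converge in $\Sigma\sm K$ in finite time, and would not be maximal. So (a02) gives a cluster point in $K$. Backward orbits are treated in the same way.

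If $K_c=\emptyset$, then $\Sigma\cap K=\emptyset$ for small $\eps$. In this case only step III) is needed, with $N=C=\emptyset$, $E=O=\Sigma$, $\chi=0$ and $\lambda=2$.
\end{proof}

{\bf (C)} A convex combination of complete fields need not be complete. So we join the fields just obtained inside very thin layers.

\begin{proposition}\label{p7}
There is a smooth field $Y$ on $U$, equal to $X$ near $K$, which satisfies $Yg=-1$ and is forward complete modulo $K$. In the two-sided case, it may be taken complete modulo $K$.
\end{proposition}

\begin{proof}
Choose an increasing sequence $(a_j)_{j\in\mathbb Z}$, unbounded in both directions, such that each $[a_j,a_{j+1}]$ lies in one of the intervals $(c-\eps,c+\eps)$ of Proposition \ref{p6}. Let $Y_j$ be the corresponding field.

Cover $U\cap\{g=a_j\}$ by a family $\mathcal Q_j$ of open sets, locally finite in $U$. We require that $Y_{j-1}$ and $Y_j$ be defined on the closure in $M$ of each $Q\in\mathcal Q_j$, and bounded there by a constant $C_Q$. We also keep these sets so close to their levels that those with different indices $j$ are disjoint. The layer
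$$L_j=\{x;\ C_Q|g(x)-a_j|<d(x,M\sm Q)\text{ for some }Q\in\mathcal Q_j\}$$
is an open neighborhood of $U\cap\{g=a_j\}$. A partition of unity gives a smooth field $Y$ on $U$ which is a convex combination of $Y_{j-1},Y_j$ on $L_j$, and equals $Y_j$ on $\{a_j<g<a_{j+1}\}$ outside the layers. Clearly $Yg=-1$, $Y=X$ near $K$, and $|Y|\le C_Q$ on each $Q$. By the definition of $L_j$, the orbit of each $x\in L_j$ reaches the level $a_j$, forwards or backwards, without leaving some $Q\in\mathcal Q_j$.

Consider a maximal orbit with $t_+<\infty$. Since $g$ stays bounded as $t\to t_+$, its forward half meets only finitely many layers. Suppose it meets $L_j$ at times arbitrarily close to $t_+$. It crosses the level $a_j$ at a unique point $y$. From then on it stays in the finitely many sets $Q\in\mathcal Q_j$ which contain $y$. So it has bounded speed and converges in $U$, against maximality.

Hence the orbit eventually coincides with a maximal orbit of a single $Y_j$, and $g$ tends to a point of $[a_j,a_{j+1}]$. By Proposition \ref{p6}, it has a cluster point in $K$. The backward statement is proved in the same way.
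\end{proof}

{\bf (D)} We can now state the main results. Recall that $M$ is a connected, separable, infinite dimensional Hilbert manifold.

\begin{theorem}\label{t2}
For $f\in C^1(M)$, the following are equivalent:

{\bf i)} $f$ is locally PS and has the deformation property;

{\bf ii)} $f$ satisfies PS for some complete Finsler structure;

{\bf iii)} $f$ satisfies PS for some complete smooth Randers structure.
\end{theorem}

\begin{theorem}\label{t3}
For $f\in C^1(M)$, the following are equivalent:

{\bf iv)} $f$ is locally PS, and both $f$ and $-f$ have the deformation property;

{\bf v)} $f$ satisfies PS for some complete symmetric Finsler structure;

{\bf vi)} $f$ satisfies PS for some complete smooth Riemannian metric.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{t2} and \ref{t3}]
The implications iii) $\Rightarrow$ ii) and vi) $\Rightarrow$ v) are trivial. Proposition \ref{p1} gives ii) $\Rightarrow$ i) and v) $\Rightarrow$ iv).

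Assume i), and take $Y$ from Proposition \ref{p7}. Then $(\theta_*Y)f=-1$. Near $K$ we have $\theta_*Y=\theta_*X$, so $|\theta_*Y|\le2/|df|$ by (\ref{301}). Since $\theta$ is a homeomorphism of $M$ fixing $K$, the field $\theta_*Y$ is forward complete modulo $K$. Under iv), it may be taken complete modulo $K$. Proposition \ref{p2} now gives iii) and vi), respectively.
\end{proof}

Thus every hypothesis which implies the conclusion of Theorem \ref{t1} also implies PS for a suitable complete Riemannian metric, however the deformations were obtained. Moreover, among locally PS functions, the existence of such a metric is invariant under homeomorphisms which match the functions and their critical sets.

The two classes are different. Take $f(x)=-\exp(x_1)$ on $H$, which has no critical points. The deformation
$$\eta(x,t)=x+t\big(\log(1+e^{x_1})-x_1\big)e_1$$
lowers $f$ monotonically by $1$, so Theorem \ref{t2} applies. But $-f$ fails (a03) at $c=0$, so no complete symmetric Finsler structure gives PS. For an individual function, therefore, asymmetry cannot in general be removed.

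\section{Application (fibrations)}

Ehresmann's theorem says that a proper submersion is a bundle. Its infinite dimensional versions, such as those in the 1967 paper of Earle and Eells \cite{earle}, replace properness by metric bounds. For real functions, Section 4 allows us to use a homotopy condition instead, which is clearly also necessary.

\begin{theorem}\label{t4}
Let $f\in C^1(M)$ have no critical points.

{\bf i)} If $f:M\to\R$ is a Serre fibration, there are a smooth Hilbert manifold $\Gamma$ and a $C^1$ diffeomorphism $\Phi:\Gamma\times\R\to M$ with $f(\Phi(y,t))=t$.

{\bf ii)} If all levels $f^{-1}(t)$, $t\in\R$, are nonempty and weakly contractible, there is a $C^1$ diffeomorphism $\Phi:H\to M$ such that $f\circ\Phi$ is linear.
\end{theorem}

\begin{proof}
i) Take $\theta,g,X$ from Proposition \ref{p3}, and let $\vphi_t$ be the flow of $X$. We check (a03) for $g$, viewing $M$ as an open subset of $H$.

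Choose a continuous $T>0$ such that $\vphi_{T(x)}(x)$ is always defined. The map $x\mapsto\vphi_{T(x)}(x)$ can be approximated, within any positive continuous function, by a composite $k\circ q$. Here $q:M\to P$ is the canonical map to the nerve of a fine locally finite cover, and $k:P\to M$ is affine on simplices. For a close approximation we have $g(k(q(x)))<g(x)$, and the path
$$t\mapsto\vphi_{tT(x)}(x)+t\big[k(q(x))-\vphi_{T(x)}(x)\big]$$
can be corrected along the orbits of $X$ so that $g$ becomes affine in $t$. The correction fixes the endpoints. We get a descending homotopy from the identity to $k\circ q$.

As $P$ is a CW complex, the homotopy $(u,t)\mapsto g(k(u))-t$, $0\le t\le1$, lifts to $M$ starting from $k$. Concatenating, we get a monotone deformation of $M$ which lowers $g$ by at least $1$. So (a03) holds for $g$, and in the same way for $-g$.

Since $K=\emptyset$, Proposition \ref{p7} gives a complete smooth field $Y$ with $Yg=-1$. If $\psi_t$ is its flow, take $\Gamma=g^{-1}(0)$ and $\Phi(y,t)=\theta(\psi_{-t}(y))$.

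ii) The local flow of $X$ lifts any homotopy of a compact polyhedron for a short time; that is, $g$ is a Serre microfibration. By Weiss \cite[Lemma 2.2]{weiss}, a Serre microfibration with weakly contractible fibres is a Serre fibration. So i) applies, and $\Gamma$ is diffeomorphic to $H$ by (c01).
\end{proof}

Burghelea, Saldanha and Tomei \cite{bst} straightened discrete families of contractible hypersurfaces of $H$; part ii) straightens all levels of a function at once. For topological results on when a fibration with Hilbert cube manifold fibres is a bundle, see Toru\'nczyk and West \cite{tw}.

Infinite dimension is essential, as an example from Meigniez \cite{meigniez} shows. Let $W\subseteq\R^3$ be the Whitehead manifold, which is open and contractible but not homeomorphic to $\R^3$. Consider $f(x,t)=t$ on
$$\{(x,t)\in\R^3\times\R;\ x\in W\text{ or }t\ne0\}.$$
The verification of (a03) in the last proof works in any dimension, so $f$ and $-f$ have the deformation property. If $f$ satisfied PS for a complete Riemannian metric, the normalized gradient flow would make all its levels diffeomorphic. Hence Theorems \ref{t3} and \ref{t4} both fail for open subsets of $\R^4$.

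\section{The Zhong condition}

Under (a05), the metric in Theorem \ref{t3} may be taken flat, and even isometric to $H$. This sharpens the conformal change of metric in \cite{corv99,tur10}. The proof is independent of the preceding sections.

\begin{theorem}\label{t5}
Let $b$ satisfy (a04), and let $f\in C^1(H)$ satisfy (a05). Then there is a $C^1$ diffeomorphism $\Phi$ of $H$ such that $f\circ\Phi$ satisfies PS for the norm of $H$. In particular, this holds under Cerami's condition.
\end{theorem}

\begin{proof}
By (a05), for each $n\ge1$ there are $R_n,\delta_n>0$ with
$$|df(x)|\ge\delta_nb(|x|)\qquad\text{whenever }|f(x)|\le n,\ |x|\ge R_n.$$
Take a smooth field $X$ on $H\sm K$ with $|X|\le1$ and $Xf\ge|df|/2$. Parametrize its orbits by the value of $f$; their speed is then at most $2/|df|$. So, in the above region, $B(|x|)$ varies at a rate at most $2/\delta_n$. Since $B(\infty)=\infty$, there are numbers $R_n'$ such that
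\begin{itemize}
\item[(e01)] the orbit of any $x$ with $|f(x)|\le n$, $|x|\ge R'_n$ runs through all levels in $[-n,n]$; on this arc the norm is at least $R_n$, and $B(|\cdot|)$ oscillates by at most $4n/\delta_n$.
\end{itemize}

For $y\in f^{-1}(0)\sm K$, let $\gamma(y,t)$ be the point of level $t$ on the orbit of $y$. Choose $r_0>0$ and a smooth nondecreasing $T:[0,\infty)\to[1,\infty)$, tending to infinity so slowly that $r\ge R'_{\lceil3T(r)\rceil}$ for $r\ge r_0$. By (e01), $\gamma$ is defined on $\{|y|>r_0,\ |t|<3T(|y|)\}$, and maps this set $C^1$-diffeomorphically onto an open set $\Omega\subseteq H$. Moreover, $|df|$ is bounded away from zero on these arcs as long as $y$ stays bounded.

Again by (e01), there is a smooth $\kappa:[0,\infty)\to(0,1]$, equal to $1$ on $[0,r_0+1]$, such that for large $|y|$
\begin{equation}\label{601}
\kappa(|y|)T(|y|)\le1,\qquad\kappa(|y|)\le|df(\gamma(y,t))|\quad\text{for }|t|\le1.
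\end{equation}
Let $\beta$ be a smooth even function, nondecreasing in $|t|$, equal to $0$ for $|t|\le1$ and to $1$ for $|t|\ge2$. With $\kappa=\kappa(|y|)$ and $T=T(|y|)$, put
$$h_y(t)=\kappa t+(1-\kappa)\,t\,\beta(t/T).$$
Then $\kappa\le h_y'\le C$ for a constant $C\ge1$, and $|h_y(t)|\le|t|$. The formula $\Psi(\gamma(y,t))=\gamma(y,h_y(t))$ defines a $C^1$ diffeomorphism of $\Omega$. It is the identity outside
$$A=\{\gamma(y,t);\ |y|\ge r_0+1,\ |t|\le2T(|y|)\}.$$

The set $A$ is closed in $H$. Indeed, let points $\gamma(y_k,t_k)\in A$ converge to $x$. Then $t_k\to f(x)$, and $(y_k)$ is bounded by (e01). So $|df|\ge\delta>0$ on all the corresponding arcs. By continuity, the same bound holds on the orbit of $x$ towards the level $0$, as far as it exists. This orbit has bounded speed, and therefore reaches that level, at a point $y=\lim y_k$. Hence $x\in A$.

Thus $\Psi$ extends by the identity to a diffeomorphism of $H$. Put $\Phi=\Psi^{-1}$ and $u=f\circ\Phi$. At $z=\gamma(y,h_y(t))$ we have $u(z)=t$, and so
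\begin{equation}\label{602}
|du(z)|\ge Xu(z)=\frac{Xf(z)}{h'_y(t)}\ge\frac{|df(z)|}{2h'_y(t)}.
\end{equation}
Consequently $|f|\le|u|$ and $|df|\le2C|du|$ on $H$.

Let $(u(z_k))$ be bounded and $du(z_k)\to0$. If $(z_k)$ has a bounded subsequence, these two inequalities and (a05) give a convergent one. Suppose instead that $|z_k|\to\infty$. By (e01), for large $k$ we have $z_k=\gamma(y_k,h_{y_k}(t_k))$, where $|y_k|\to\infty$ and $t_k=u(z_k)$ is bounded. Eventually $|t_k|\le T(|y_k|)$, so that $h'_{y_k}(t_k)=\kappa(|y_k|)$ and $|h_{y_k}(t_k)|\le1$. Then (\ref{601}) and (\ref{602}) give $|du(z_k)|\ge1/2$, a contradiction.
\end{proof}

This conclusion does not extend to the whole class of Theorem \ref{t3}. The function $x_1$ satisfies PS on the round sphere $S$, which is diffeomorphic to $H$. But no bounded function on $H$ satisfies PS for the norm, since a PS function which is bounded below is coercive; see \v{C}aklovi\'c, Li and Willem \cite{clw}.

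\begin{thebibliography}{99}

\bibitem{as} R. D. Anderson and R. Schori, {\it Factors of infinite-dimensional manifolds}, Trans. Amer. Math. Soc., 142 (1969), 315--330.

\bibitem{ac} D. Azagra and M. Cepedello Boiso, {\it Uniform approximation of continuous mappings by smooth mappings with no critical points on Hilbert manifolds}, Duke Math. J., 124 (2004), 47--66.

\bibitem{brs} D. Bao, C. Robles and Z. Shen, {\it Zermelo navigation on Riemannian manifolds}, J. Differential Geom., 66 (2004), 377--435.

\bibitem{bessaga} C. Bessaga, {\it Every infinite-dimensional Hilbert space is diffeomorphic with its unit sphere}, Bull. Acad. Polon. Sci., 14 (1966), 27--31.

\bibitem{brunner} N. Brunner, {\it Topologische Maximalprinzipien}, Z. Math. Logik Grundlag. Math., 33 (1987), 135--139.

\bibitem{bk} D. Burghelea and N. H. Kuiper, {\it Hilbert manifolds}, Ann. of Math., 90 (1969), 379--417.

\bibitem{bst} D. Burghelea, N. C. Saldanha and C. Tomei, {\it Results on infinite-dimensional topology and applications to the structure of the critical set of nonlinear Sturm--Liouville operators}, J. Differential Equations, 188 (2003), 569--590.

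\bibitem{clw} L. \v{C}aklovi\'c, S. Li and M. Willem, {\it A note on Palais--Smale condition and coercivity}, Differential Integral Equations, 3 (1990), 799--800.

\bibitem{cerami} G. Cerami, {\it Un criterio di esistenza per i punti critici su variet\`a illimitate}, Istit. Lombardo Accad. Sci. Lett. Rend. A, 112 (1978), 332--336.

\bibitem{corv97} J.-N. Corvellec, {\it A general approach to the min-max principle}, Z. Anal. Anwendungen, 16 (1997), 405--433.

\bibitem{corv99} J.-N. Corvellec, {\it Quantitative deformation theorems and critical point theory}, Pacific J. Math., 187 (1999), 263--279.

\bibitem{earle} C. J. Earle and J. Eells, {\it Foliations and fibrations}, J. Differential Geom., 1 (1967), 33--41.

\bibitem{ee} J. Eells and K. D. Elworthy, {\it Open embeddings of certain Banach manifolds}, Ann. of Math., 91 (1970), 465--485.

\bibitem{glik} Yu. E. Gliklikh, {\it Global and Stochastic Analysis with Applications to Mathematical Physics}, Springer, London, 2011.

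\bibitem{ht} J. Hirata and K. Tanaka, {\it Nonlinear scalar field equations with $L^2$ constraint: mountain pass and symmetric mountain pass approaches}, Adv. Nonlinear Stud., 19 (2019), 263--290.

\bibitem{hoyo} M. del Hoyo, {\it Complete connections on fiber bundles}, Indag. Math., 27 (2016), 985--990.

\bibitem{kuiper} N. H. Kuiper, {\it The homotopy type of the unitary group of Hilbert space}, Topology, 3 (1965), 19--30.

\bibitem{meigniez} G. Meigniez, {\it Submersions, fibrations and bundles}, Trans. Amer. Math. Soc., 354 (2002), 3771--3787.

\bibitem{palais} R. S. Palais, {\it Morse theory on Hilbert manifolds}, Topology, 2 (1963), 299--340.

\bibitem{tw} H. Toru\'nczyk and J. West, {\it Fibrations and bundles with Hilbert cube manifold fibers}, Mem. Amer. Math. Soc., 80 (1989), no. 406.

\bibitem{tur10} M. Turinici, {\it Almost metric versions of Zhong's variational principle}, arXiv:1005.1403.

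\bibitem{tur13} M. Turinici, {\it Gauge Brezis--Browder principles and dependent choice}, arXiv:1302.5415.

\bibitem{weiss} M. Weiss, {\it What does the classifying space of a category classify?}, Homology Homotopy Appl., 7 (2005), 185--195.

\bibitem{west} J. E. West, {\it The diffeomorphic excision of closed local compacta from infinite-dimensional Hilbert manifolds}, Compositio Math., 21 (1969), 271--291.

\bibitem{willem} M. Willem, {\it Minimax Theorems}, Birkh\"auser, Boston, 1996.

\bibitem{wong} R. Y. T. Wong, {\it On homeomorphisms of certain infinite dimensional spaces}, Trans. Amer. Math. Soc., 128 (1967), 148--154.

\bibitem{zhong} C.-K. Zhong, {\it A generalization of Ekeland's variational principle and application to the study of the relation between the weak P.S. condition and coercivity}, Nonlinear Anal., 29 (1997), 1421--1431.

\end{thebibliography}

\end{document}
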